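# Asynchronous global-local coupling with in-order messages: a logarithmic law for the admissible contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the asynchronous Global/Local coupling of symmetric linear elliptic problems converges without adapting the relaxation to the delays. The answer involves a contrast $\rho$, which compares the stiffness evaluated on outdated data with the stiffness that is always current. We assume that the relaxation lies in $(0,1]$ and that no patch goes back to an older Global displacement. With delays at most $D$, the iteration converges for $\rho\le\pi/(11+\log(D+1))$, whatever the number of patches. With unbounded delays, and $N$ patches that keep returning the difference between their Global and Fine reactions, it converges for $\rho<1/(24+12\log N)$. Algebraic counterexamples show that the constant $\pi$ in the first bound and the order $1/\log N$ in the second are optimal. If messages may be reordered, convergence can fail at a contrast of order $1/\sqrt N$.

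## 1 Introduction

The finite element model of a large structure seldom contains the holes, inclusions or damaged zones that govern its strength. The non-invasive Global/Local coupling [2, 3] adds them afterwards. Fine models are computed on patches, and an interface load on the unchanged Global model is corrected until the reactions balance. El Kerim, Gosselet and Magoulès [1] made this method asynchronous. Their analysis calls for a relaxation that depends on the largest delay $D$, and their experiments tune it by hand.

Two kinds of theory apply to such iterations. The first allows arbitrary delays and requires a contraction in a weighted maximum norm [4, 5, 6]. For linear iterations this is also necessary when all schedules are allowed [4, 7]. A Euclidean Lipschitz constant $\rho$ on $N$ blocks guarantees it only when $\rho$ is of order $1/\sqrt N$. The delay-independent steps of [12], obtained by averaging local iterates, also rest on a maximum norm argument. The second kind works in the energy norm, at the price of a relaxation of order $1/D$ [8, 9] or of random updates [10, 11].

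The algorithm of [1] has two particular features: each patch reads one Global displacement at a time, and it never returns to an older one. We ask what these features are worth. **How strong may the patches be if the coupling is to converge with a fixed relaxation, however late they are?**

We show that the square root becomes a logarithm. Over all symmetric positive semi-definite subdomain matrices, and for a fixed relaxation in $(0,1]$, the critical contrast is $\pi/(\log D+O(1))$. The tolerated delay is thus exponential in $1/\rho$. This holds for the iteration of [1] when the uncovered part of the structure dominates the patches. It also holds for a variant, called the defect form, when the Fine models are close to the Global one. For this variant and unbounded delays, the critical contrast is of order $1/\log N$. To our knowledge, these are the first criteria in which the order of the messages overcomes the $1/\sqrt N$ barrier, with no assumption on the relative speeds of the processors.

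The logarithm is related to that of triangular truncation [13], which governs the worst-case rate of Gauss–Seidel sweeps [14]. For unbounded delays we use a seminorm built from the truncated variation [16]. It is a version of the interpolation norm studied by Pisier and Xu [15], whose logarithmic proximity to Hilbert space suggested our Lemmas 1 and 2. For bounded delays we use a frequency-weighted small-gain argument, as in robust control [17], with the $H^{1/2}$ weight familiar from changes of variable [18]. All the estimates we need are proved below.

Section 2 recalls the coupling. Section 3 states and proves the results, and Section 4 gives some consequences.

## 2 The non-invasive global/local coupling

### 2.1 Condensed problems

The structure is divided into patches $s=1,\dots,N$ and a complement $s=0$, which may be empty. After condensation and assembly on the Global interface, subdomain $s$ has Global and Fine reactions
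$$\lambda^G_s(u)=G_su-b^G_s,\qquad \lambda^F_s(u)=F_su-b^F_s .$$
In the notation of [1], $G_s=\mathbf A^s\mathbf S^{s,G}\mathbf A^{s^T}$ and $F_s=\hat{\mathbf S}^{s,F}$. We only assume that these matrices are symmetric positive semi-definite, that $G=\sum_{s\ge0}G_s$ is definite, and that $\lambda^F_0=\lambda_0^G$.

For an interface load $p$, the Global displacement solves $\sum_{s\ge0}\lambda^G_s(u)=p$. The Reference displacement solves $\sum_{s\ge0}\lambda_s^F(\hat u)=0$.

### 2.2 Two forms of the coupling

With relaxation $\omega$, the synchronous update of the load has two classical expressions:
$$p-\omega\sum_{s\ge0}\lambda^F_s(u)=(1-\omega)p+\omega\sum_{s\ge1}(\lambda_s^G-\lambda^F_s)(u).$$
The first adds a residual to the load. The second moves the load towards the sum of the defects of the patches. They cease to be equal once the patches are late.

## 3 Asynchronous version

### 3.1 Introduction

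At Global iteration $j\ge0$, the available contribution of patch $s$ was computed from $u_{\tau_s(j)}$, with $\tau_s(j)\le j$. The initial iterates $u_j$, $j\le0$, are arbitrary. The *residual form*, which is the iteration of [1], is
$$p_{j+1}=p_j-\omega\Big(\lambda^G_0(u_j)+\sum_{s\ge1}\lambda^F_s(u_{\tau_s(j)})\Big).\tag{1}$$
The *defect form* is
$$p_{j+1}=(1-\omega)p_j+\omega\sum_{s\ge1}(\lambda_s^G-\lambda^F_s)(u_{\tau_s(j)}).\tag{2}$$
The schedule is **in order** if every $\tau_s$ is nondecreasing. This is the case when each patch takes the latest displacement and overwrites its previous reply, as in [1]. The delays are the numbers $j-\tau_s(j)$.

We say that the **contrast is at most $\rho$** in the following situations.

- For (1): $G_0$ is definite and $\sum_{s\ge1}F_s\preceq\rho\,G_0$. We then let $\kappa\ge1$ satisfy $G\preceq\kappa G_0$.
- For (2): $(1-\rho)G_s\preceq F_s\preceq(1+\rho)G_s$ for every patch. We then set $\kappa=1$.

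In both cases $\hat u$ exists and is unique when $\rho<1$.

*Remark 1.* Without a complement, (1) needs $\omega=O(1/D)$ even if the Fine and Global models coincide. Indeed, a common constant delay gives the error equation $e_{j+1}=e_j-\omega e_{j-D}$, which is asymptotically stable only for $\omega<2\sin\frac{\pi}{4D+2}$ [19].

The next three theorems hold for both forms and every $\omega\in(0,1]$.

**Theorem 1 (bounded delays).** *If the schedule is in order, the delays are at most $D$, and the contrast is at most*
$$\rho\le\frac{\pi}{11+\log(D+1)},$$
*then $u_j\to\hat u$, for any number of patches.*

**Theorem 2 (unbounded delays).** *If the schedule is in order, $\tau_s(j)\to\infty$ for every $s$, and the contrast is at most $\rho$ with*
$$q:=12\,(2+\log N)(1+\log\kappa)\,\rho<1,$$
*then $u_j\to\hat u$.*

*Let $j_0=0$, and let $j_{m+1}$ be the first index at which $\tau_s>j_m$ for all $s$. For the defect form with $\omega=1$, the error after iteration $j_m$ is $O(q^m)$.*

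**Theorem 3 (optimality).** *For every $N\ge3$ there are matrices with $N$ patches, $\kappa\le2$ and contrast at most $\pi/(1+\log N)$, and an in-order schedule with delays at most $9N/\omega$, for which the iteration has a non-constant periodic orbit.*

Let $\rho^*(D)$ be the supremum of the contrasts that guarantee convergence for all matrices and all in-order schedules with delays at most $D$. Theorem 1, together with Theorem 3 for $N=\lfloor\omega D/9\rfloor$, gives
$$\log(\omega D)-2\ \le\ \frac{\pi}{\rho^*(D)}\ \le\ \log(D+1)+11\qquad(\omega D\ge27).$$

### 3.2 Convergence proof of the asynchronous iteration

The analysis of [1] bounds the spectral radius of each iteration matrix, which alone does not control their products, and we do not use it. We measure the whole trajectory instead. An in-order delay is a monotone change of time, so it cannot create oscillations.

#### 3.2.1 Tools for convergence study

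A *signal* is a map $f$ from an interval of $\mathbb Z$ to a Euclidean space. A *family* is a finite list of times $a_1<b_1\le a_2<b_2\le\cdots$, with increments $\delta_i=f(b_i)-f(a_i)$. Taking suprema over families, set
$$V(f)^2=\sup\sum_i|\delta_i|^2,\qquad T_\lambda(f)=\sup\sum_i(|\delta_i|-\lambda)_+,\qquad [f]^2=2\int_0^\infty T_\lambda(f)\,d\lambda .$$
We use four elementary properties.

**(a)** We have $T_{\lambda+\mu}(f+g)\le T_\lambda(f)+T_\mu(g)$. Hence $[f+g]^2\le[f]^2/t+[g]^2/(1-t)$ for $0<t<1$, and $[\cdot]$ is a seminorm.

**(b)** A nondecreasing change of time does not increase $V$ or $[\cdot]$. For a Lipschitz map $\varphi$, we have $[\varphi\circ f]\le\operatorname{Lip}(\varphi)[f]$.

**(c)** We have $V(f)\le[f]\le T_0(f)$. This follows from $t^2=2\int_0^\infty(t-\lambda)_+d\lambda$ and $T_\lambda\le(T_0-\lambda)_+$.

**(d)** If $f$ is a step function with successive values $v_i$, then $[f]^2\le4\sum|v_i|^2$. Indeed, each step contains at most two endpoints of nonzero increments of a family, so $T_\lambda(f)\le2\sum(|v_i|-\lambda/2)_+$.

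For a signal $f=(f_1,\dots,f_N)$ with values in a Euclidean product, put
$$[f]_{\rm b}^2=\sum_s[f_s]^2 .$$
Separate changes of time in the blocks do not increase $[\cdot]_{\rm b}$, whereas the Global solve is controlled in $[\cdot]$. The next two lemmas compare these seminorms. By monotone convergence, it suffices to prove them on finite intervals.

**Lemma 1.** $[f]^2\le\frac12(2+\log N)\,[f]_{\rm b}^2$.

*Proof.* Let $x=(x_s)\ne0$, $\eta>0$ and $t_s=|x_s|/|x|$. Since $\sum t_s^2=1$,
$$|x|-\frac\eta2=\sum_s\frac1\eta\int_0^{\eta t_s}(|x_s|-\mu)\,d\mu\le\sum_s\frac1\eta\int_0^{\eta}(|x_s|-\mu)_+\,d\mu .$$
For $\mu\le\mu_0:=\eta/\sqrt N$, use $(|x_s|-\mu)_+\le(|x_s|-\mu_0)_++\mu_0-\mu$. The terms $\mu_0-\mu$ contribute $\eta/2$ in total. Therefore
$$(|x|-\eta)_+\le\sum_s\Big(\frac1\eta\int_{\mu_0}^\eta(|x_s|-\mu)_+d\mu+\frac{(|x_s|-\mu_0)_+}{\sqrt N}\Big).$$
Summing over the increments of a family gives
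$$T_\eta(f)\le\sum_s\Big(\frac1\eta\int_{\eta/\sqrt N}^\eta T_\mu(f_s)\,d\mu+\frac{T_{\eta/\sqrt N}(f_s)}{\sqrt N}\Big).$$
After integration in $\eta$, the two terms give the factors $\frac12\log N$ and $1$. ∎

**Lemma 2.** $[f]_{\rm b}^2\le260\,(2+\log N)\,[f]^2$.

*Proof.* Subtract a constant so that $f$ starts at $0$. For $k\in\mathbb Z$, let $f^k$ start at $0$ and be reset to the current value of $f$ whenever its distance to $f$ exceeds $2^k$. Then $|f-f^k|\le2^k$.

The $n_k$ jumps of $f^k$ are increments of $f$ over a family, and each exceeds $2^k$. With $t_k=T_{2^{k-1}}(f)$, it follows that
$$2^kn_k\le T_0(f^k)\le2t_k,\qquad \sum_k2^kt_k\le4\sum_k\int_{2^{k-2}}^{2^{k-1}}T_\lambda(f)\,d\lambda=2[f]^2 .\tag{3}$$
In particular $\sum4^kn_k\le4[f]^2$.

The signal $d^k=f^k-f^{k+1}$ starts at $0$, is bounded by $3\cdot2^k$, and changes at most $n_k+n_{k+1}$ times. Applying (d) to each block on these common steps gives
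$$\sum_k[d^k]_{\rm b}^2\le36\sum_k4^k(n_k+n_{k+1})\le180\,[f]^2 .\tag{4}$$

Let $L=1+\lfloor\log_4N\rfloor$, so that $2^L\ge\sqrt N$. For $2^{k+2}\le\lambda<2^{k+3}$, write
$$f=(f-f^k)+\sum_{i=k}^{k+L-1}d^i+f^{k+L}.$$
The increments of the first term are at most $\lambda/2$. By (a) and the Cauchy–Schwarz inequality,
$$\sum_sT_\lambda(f_s)\le\sum_s\sum_{i\in\mathbb Z}T_{\lambda/(2L)}(d^i_s)+\sqrt N\,T_0(f^{k+L}).$$
Integrating in $\lambda$ and using (3) and (4), we obtain
$$[f]_{\rm b}^2\le360L\,[f]^2+16\sqrt N\,2^{-L}\sum_k2^kt_k\le(360L+32)[f]^2 .$$
Finally, $360L+32\le392+260\log N$. ∎

For bounded delays we use a Hilbert norm. Given an integer $d\ge2$, let $n=30d$ and $h_n=\sum_{k\le n}1/k$. For $f\in\ell^2(\mathbb Z)$, define
$$\|f\|_*^2=\sum_{k\ge1}\frac1{k^2}\sum_j|f(j+k)-f(j)|^2+\frac{25}n\|f\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}w\,|\hat f|^2d\xi .$$
Here $w=w_\infty+25/n$, with
$$w_m(\xi)=\sum_{k\le m}\frac{2-2\cos k\xi}{k^2},\qquad w_\infty(\xi)=\pi|\xi|-\frac{\xi^2}2 .$$

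**Lemma 3.** *If $\theta:\mathbb Z\to\mathbb Z$ is nondecreasing and $0\le j-\theta(j)\le d$, then*
$$\|f\circ\theta\|_*\le\tfrac2\pi\big(h_n+\tfrac52\big)\|f\|_* .$$

*Proof.* **Step 1.** Let $0<\xi\le\pi$ and $c=4\sin^2(\xi/2)$. We claim that
$$c/w\le(w_n+2c)/\pi^2.\tag{5}$$
Since $c\le\xi^2$, we have $c(1-\xi/\pi)\le w_\infty^2/\pi^2$. As $w\ge w_\infty\ge\pi\xi/2$, this gives $c/w\le(w_\infty^2/w+2c)/\pi^2$. It remains to check that $w_\infty^2/w\le w_n$.

If $\xi\le\pi/n$, then
$$w_\infty^2/w\le\pi^2n\xi^2/25\le4n\xi^2/\pi^2\le w_n .$$
If $\xi\ge\pi/n$, then $nw_\infty\ge\pi^2/2$, and
$$w_\infty-\frac{w_\infty^2}{w}=\frac1n\Big(\frac1{25}+\frac1{nw_\infty}\Big)^{-1}\ge\frac4n\ge w_\infty-w_n .$$

**Step 2.** Given a family, let $\psi(j)=\delta_i$ for $a_i\le j<b_i$, and $\psi=0$ elsewhere. Put
$$E=\sum_i|\delta_i|^2=\sum_j\langle\psi(j),f(j+1)-f(j)\rangle .$$
For each interval $[a_i,b_i)$, at most $2k$ pairs $(j,j+k)$ have exactly one point in it. Hence $\sum_j|\psi(j+k)-\psi(j)|^2\le4kE$. By Parseval's identity and (5),
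$$E^2\le\|f\|_*^2\,\frac1{2\pi}\int\frac cw|\hat\psi|^2d\xi\le\|f\|_*^2\,v^2E,\qquad v^2:=\frac4{\pi^2}(h_n+2).$$
Thus $V(f)\le v\|f\|_*$.

**Step 3.** Let $g=f\circ\theta$. Splitting $j$ into residue classes modulo $k$ gives $\sum_j|g(j+k)-g(j)|^2\le kV(f)^2$. Splitting modulo $d$ gives $\|g-f\|_2^2\le d\,V(f)^2$. The terms $k>n$ in $\|g\|_*^2$ total at most $4\|g\|_2^2/n$. Consequently
$$\|g\|_*^2\le h_nV(f)^2+\frac{29}n\big(\|f\|_2+\sqrt d\,V(f)\big)^2\le\big(h_nv^2+(1.08+v)^2\big)\|f\|_*^2 .$$
Since $h_n\ge4$, we have $v\ge1.55$ and $(1.08+v)^2\le3v^2$. The factor is therefore at most $\frac4{\pi^2}(h_n+2)(h_n+3)$. ∎

#### 3.2.2 Analysis of the coupling

**A common form.** For $e_j=u_j-\hat u$, both iterations read
$$Ge_{j+1}=(G-\omega R)e_j+\omega\rho\sum_{s\ge1}B_s^T\varphi_s(B_se_{\tau_s(j)}),\tag{6}$$
with $\sum B_s^TB_s\preceq R\preceq G\preceq\kappa R$.

- For (1), take $R=G_0$, $B_s=(F_s/\rho)^{1/2}$ and $\varphi_s=-I$.
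- For (2), take $R=G$ and $B_s=G_s^{1/2}$. The contrast assumption gives $G_s-F_s=\rho B_s\varphi_sB_s$ for a matrix $\varphi_s$ of norm at most $1$.

We only use that each $\varphi_s$ is 1-Lipschitz and vanishes at $0$.

Set $x_j=G^{1/2}e_j$ and $Q=G^{-1/2}RG^{-1/2}$, and let $C$ be the matrix with block rows $B_sG^{-1/2}$. Then $W=CQ^{-1/2}$ has norm at most $1$. Define
$$y(j)=Cx_{j+1},\qquad(\Delta y)_s(j)=y_s(\tau_s(j)-1),\qquad z=\varphi(\Delta y),$$
where $\varphi$ acts block by block.

Extend $x$ by zero before its finite initial history, and put $\tau_s(j)=\tau_s(0)+j$ for $j<0$. Then
$$x_{j+1}=(I-\omega Q)x_j+\omega\rho\,C^Tz(j)\tag{7}$$
for all $j\ge0$, and for all but finitely many $j<0$. Hence
$$y=\rho\,\mathcal Kz+y^0,\qquad(\mathcal Kz)(j)=\sum_{k\ge0}K_kz(j-k),\qquad K_k=W\,\omega Q(I-\omega Q)^k\,W^T .$$
The signal $y^0$ vanishes in the far past and decays exponentially.

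**Proof of Theorem 1.** The symbol of $\mathcal K$ is $WMW^T$, where $M$ is normal with eigenvalues
$$\mu=\frac a{1-(1-a)e^{-i\xi}},\qquad0<a\le1 .$$
Since $\operatorname{Re}(1/\mu)\ge1$, we have $\|2M-I\|\le1$. The matrix $Z=[\,W,\ (I-WW^T)^{1/2}\,]$ satisfies $ZZ^T=I$, and
$$2WMW^T-I=Z\operatorname{diag}(2M-I,-I)Z^T .$$
So $\mathcal U=2\mathcal K-I$ has norm at most $1$ for $\|\cdot\|_*$.

Take $d=2D+2$ and apply Lemma 3 to each block. Since $h_n\le1+\log n$, both $\Delta$ and $\Delta^2$ have norm at most
$$\Lambda=\tfrac2\pi\big(\log(D+1)+7.6\big).$$
The hypothesis implies that $r:=\rho/2\le1/(\Lambda+2)$.

Starting from $y^{(0)}=0$, define the square-summable signals
$$z^{(m)}=\varphi(\Delta y^{(m)}),\qquad y^{(m+1)}=rz^{(m)}+r\,\mathcal Uz^{(m)}+y^0 .$$
Let $a_m=\|z^{(m)}\|_*$ and $b=\|y^0\|_*$. Composition with $\varphi$ does not increase $\|\cdot\|_*$, and $\Delta z^{(m)}=\varphi(\Delta^2y^{(m)})$. Hence
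$$a_{m+1}\le r\|\Delta^2y^{(m)}\|_*+r\Lambda a_m+\Lambda b\le2r^2\Lambda\,a_{m-1}+r\Lambda\,a_m+(1+r)\Lambda b .$$
The sequence $(a_m)$ is bounded, because
$$r\Lambda(1+2r)\le\frac{\Lambda(\Lambda+4)}{(\Lambda+2)^2}<1 .$$

All these signals vanish before a fixed time, and $\Delta$ reads only the strict past. By induction, $z^{(m)}$ agrees with $z$ up to a time that tends to infinity with $m$. Fatou's lemma gives $z\in\ell^2$, and (7) then gives $x_j\to0$. ∎

**Proof of Theorem 2.** The eigenvalues $a$ of $\omega Q$ lie in $[a_0,\omega]$, with $a_0=\omega/\kappa$. On this interval,
$$a(1-a)^k\le a_0(1-a_0)^k+\int_{a_0}^\omega(1-t)^kdt .$$
Summing over $k$ gives $\sum\|K_k\|\le1+\log\kappa$.

Consider the signals on $(-\infty,J]$, where all their seminorms are finite. By (a) and (b),
$$[z]_{\rm b}\le[y]_{\rm b},\qquad[y]\le\rho(1+\log\kappa)[z]+[y^0].$$
Since $\sqrt{130}<12$, Lemmas 1 and 2 yield
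$$[z]_{\rm b}\le q\,[z]_{\rm b}+\sqrt{260(2+\log N)}\;[y^0].$$
By (c), $[y^0]$ is bounded independently of $J$. Hence $[z]_{\rm b}$ is finite on $\mathbb Z$. By (c) again, $z$ has finite 2-variation, so it has a limit $z_\infty$.

By (7), $y$ tends to $y_\infty=\rho WW^Tz_\infty$. As $\tau_s\to\infty$, we have $z_\infty=\varphi(y_\infty)$, so $|z_\infty|\le\rho|z_\infty|$. Thus $z_\infty=0$ and $x_j\to0$.

For the defect form with $\omega=1$, we have $x_{j+1}=\rho C^Tz(j)$ and $y(j)=\rho CC^Tz(j)$ for $j\ge0$. On $[j_{m+1},\infty)$, the signal $z$ reads $y$ only on $[j_m,\infty)$. The same estimates show that $[z]_{\rm b}$ on the first half-line is at most $q$ times its value on the second. Since $z\to0$, the value of $[z]_{\rm b}$ on $[j_m,\infty)$ bounds $|z(j)|$ there. This gives the rate. ∎

### 3.3 Optimality of the bounds

Let $\Pi$ be an orthogonal projector in $\mathbb R^N$, and let $P_s$ be the projector on coordinate $s$. We take the range of $\Pi$ as interface space.

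- For (2), choose $G_0=0$, $G_s=\Pi P_s\Pi$ and $F_s=(1+\rho)G_s$. Put $\omega'=\omega$.
- For (1), choose $G_0=I/2$, $G_s=\Pi P_s\Pi/2$ and $F_s=\rho G_s$. Put $\omega'=\omega/2$.

In both cases $G=I$, the contrast is at most $\rho$, $\kappa\le2$, and
$$e_{j+1}=(1-\omega')e_j-\omega'\rho\,\Pi\zeta_j,\qquad\zeta_j(s)=e_{\tau_s(j)}(s).\tag{8}$$

**Proof of Theorem 3.** Suppose first that $N=2\nu+1$. Identify $\mathbb R^N$ with the sequences satisfying $f(s+N)=-f(s)$. Let $f$ be the square wave equal to $1$ for $|s|\le\nu$. Its Fourier expansion is
$$f(s)=\frac1N\sum_{\substack{k\text{ odd}\\-N<k\le N}}\frac{\sin(\pi k/2)}{\sin(\pi k/2N)}\,e^{i\pi ks/N}.$$
Let $\Pi$ keep the modes with $|k|<N$ and $|k|\equiv1\pmod4$. It is a real orthogonal projector that commutes with translations. The function $g=\Pi f$ has a logarithmic peak:
$$g(0)\ge\frac4\pi\sum_{\substack{0<k<N\\k\equiv1\ (4)}}\frac1k\ge\frac{4+\log(N/5)}\pi .$$
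Moreover $|g(s+1)-g(s)|\le2$, because $f(\cdot+1)-f$ has Euclidean norm $2$.

Let $\ell=\lceil2/\omega'\rceil$ and $\beta=(1-\omega')^\ell\le e^{-2}$. Then
$$\gamma:=(1-\beta)\sum_{i\ge0}\beta^ig(i)\ge g(0)-\frac{2\beta}{1-\beta}\ge\frac{1.4+\log N}{\pi}.$$
We choose $\rho=1/\gamma$.

Prescribe $\zeta_j(s)=f(s-m)$ for $m\ell\le j<(m+1)\ell$. The first equation of (8) then has a periodic solution, which satisfies
$$e_{(m+1)\ell}(s)=-\rho(1-\beta)\sum_{i\ge0}\beta^ig(s-m+i).$$
For $m=s+kN$ with $k\in\mathbb Z$, this value is $(-1)^{k+1}$. It is also the value of $\zeta_j(s)$ throughout the range
$$(m+\nu+1)\ell\le j<(m+\nu+1+N)\ell .$$
On this range we set $\tau_s(j)=(m+1)\ell$, so that the second equation of (8) holds too.

These ranges partition $\mathbb Z$, and the schedule is in order. Its delays are smaller than $(\nu+N)\ell\le9N/\omega$. Each patch even replies before reading its next displacement.

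For even $N$, use $N-1$ such patches and one patch with zero matrices. Since $1.4+\log(N-1)\ge1+\log N$, the stated bound holds. ∎

*Remark 2 (the order is essential).* The construction of Chazan and Miranker [4] takes the following form here. Let $N=4^k$ and $H=(2I_4-\mathbf 1\mathbf 1^T)^{\otimes k}$. This symmetric matrix has entries $\pm1$, unit diagonal, and square $NI$. In (8), take
$$\omega'=1,\qquad\Pi=\tfrac12\big(I+H/\sqrt N\big),\qquad\rho=\frac2{1+\sqrt N}.$$
Let $\zeta_j$ cycle through the columns of $H$ and their opposites. When $\zeta_j$ is $\pm$ column $s$, we get $e_{j+1}(s)=\mp1$. Every coordinate thus takes both values $\pm1$ in any $2N$ consecutive iterates. Hence $\zeta_j$ is produced by some schedule with delays below $2N$.

With 256 patches and $D=511$, reordering therefore prevents convergence of (2) at $\rho=2/17<0.12$. For in-order messages, Theorem 1 allows $\rho=0.18$.

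### 3.4 Implementation details

The order can be enforced without synchronization. It suffices to number the displacements and discard any reply older than the one in use.

> **Algorithm 1 (defect form).**
>
> *Patch $s$, repeatedly:* read the latest pair $(j,u_j)$, then send $j$ and $(\lambda_s^G-\lambda^F_s)(u_j)$.
>
> *Global model, repeatedly:* keep the reply with the largest number from each patch, update the load by (2), solve, and publish the numbered displacement.

Compared with [1], each patch also evaluates the reaction of the coarse zone that it replaces. The contrast for (2) can be computed beforehand, by one local generalized eigenvalue problem per patch.

## 4 Applications

### 4.1 Patches with an inclusion

Consider a thermal problem on a disc-shaped patch. The Global conductivity is $1$, and the Fine model contains a concentric inclusion of conductivity $k$ and area fraction $\phi$. Put $\chi=(k-1)/(k+1)$. On the interface Fourier mode $m\ge1$, the ratio of the Fine to the Global Dirichlet-to-Neumann operator is $(1+\chi\phi^m)/(1-\chi\phi^m)$. Before discretization, the contrast for (2) is thus
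$$\rho=\frac{2|\chi|\phi}{1-\chi\phi}.$$
A hole occupying 5% of the patch gives $\rho<0.1$. The discrete contrast also includes the difference between the two meshes.

The table gives delays covered for any number of patches. Its last row comes from the unweighted estimate $\|\Delta\|_{\ell^2}\le\sqrt{D+1}$, which ignores the order.

| Contrast $\rho$ | 0.2 | 0.15 | 0.1 |
|---|---|---|---|
| Theorem 1 | 109 | $2\cdot10^4$ | $7\cdot10^8$ |
| Condition $\rho\sqrt{D+1}<1$ | 23 | 43 | 98 |

### 4.2 Nonlinear patches

Keep the Global model linear, and suppose that the defects have the form
$$(\lambda^G_s-\lambda_s^F)(u)=c_s+\rho\,G_s^{1/2}\psi_s(G_s^{1/2}u),$$
with $\psi_s$ 1-Lipschitz and $\rho<1$. The synchronous defect iteration is a contraction in the $G$-norm, so $\hat u$ exists and is unique. Centering $\psi_s$ at $G_s^{1/2}\hat u$ gives (6). Theorems 1 and 2 therefore hold unchanged for (2).

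### 4.3 General fixed-point iterations

**Corollary.** *Let $\mathcal F$ be a $\rho$-Lipschitz self-map of a Euclidean product of $N$ blocks, with $12(2+\log N)\rho<1$. Let $x_s(j+1)=\mathcal F_s\big(x(\tau_s(j))\big)$ for $j\ge0$, where each $\tau_s(j)\le j$ is nondecreasing and tends to infinity. Then $x(j)$ converges to the fixed point of $\mathcal F$.*

*Proof.* Put $q=12(2+\log N)\rho$. By (b) and Lemmas 1 and 2, the value of $[x]_{\rm b}$ on $[1,J]$ is at most $q$ times its value on $[\min_s\tau_s(0),J]$. By (a), the latter exceeds the former by at most a constant depending on the initial iterates. Hence $[x]_{\rm b}$ is bounded in $J$. By (c), $x$ converges, and its limit is a fixed point. ∎

## 5 Conclusion

When patches read whole Global displacements and reply in order, the admissible contrast decreases only logarithmically with the delay or with the number of patches. Below the threshold, every relaxation in $(0,1]$ gives convergence. For bounded delays the threshold is $\pi/(\log D+O(1))$.

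Two limitations remain. For unbounded delays we have determined the order $1/\log N$ but not the constant, which lies between $1/12$ and $\pi$ for the defect form. The constant of Theorem 2 improves on the condition $\rho\sqrt N<1$ only beyond about $2\cdot10^4$ patches. Also, our counterexamples are algebraic, and particular finite element models may tolerate larger contrasts.
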